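\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ri}{\operatorname{ri}}

\title{Limits of Laplacian-coupled Flow Trackers\\ on Time-varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Touri and Gharesifard showed that gradient feedback turns a flow tracker into a distributed optimization algorithm. Of their four trackers, only push-sum is proved to work on time-varying directed graphs without a common stationary distribution. We identify an obstruction that explains this. We study time-invariant, possibly nonlinear dynamics that are coupled through a Laplacian, start at rest, and return to agreement on complete graphs. The messages that can be sent after a start in agreement at a given value generate a convex cone. We prove that if the relative interiors of two such cones meet, then no local observer, even with unlimited memory, finds the average on all uniformly connected graph processes. For stable linear dynamics without local drift this yields an exact classification: an observer exists if and only if two linear combinations of the states run push-sum. Stable linear dynamics with drift must contain two copies of one subsystem. Otherwise, arbitrarily small fluctuations of the weights of a suitable undirected graph, connected after a finite time, keep two agents at different values forever. Finally, on periodic graphs, a common stationary distribution is necessary for the convergence theorem for the modified saddle-point dynamics.
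\end{abstract}

\section{Introduction}\label{sec:intro}

A consensus-based optimization algorithm has two parts: a mechanism by which the agents learn their average state, and a feedback that moves this average toward a minimizer. Touri and Gharesifard~\cite{TG} separated the two parts in continuous time. They call the first part a \emph{flow tracker}, and they prove that one gradient feedback works for all flow trackers. The range of their theorem is therefore decided by which dynamics are flow trackers, and on which graphs.

They give four examples. Plain averaging and the saddle-point dynamics of~\cite{WE,GC} are analyzed on weight-balanced graphs. The modified saddle-point dynamics of~\cite{TG2} allows unbalanced graphs, provided that all Laplacians have one stationary distribution. Only push-sum needs neither restriction. It is pointed out in~\cite{TG} that a common stationary distribution is much more restrictive than conditions, such as cut-balance~\cite{HT13}, under which consensus dynamics converge. We ask whether this restriction can be removed by a better analysis, a better choice of gains, or a better observer. More generally, we ask how much of push-sum a flow tracker has to contain. Two lines of earlier work are relevant.

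\emph{Algorithms:} Push-sum, also called ratio consensus, runs two copies of one linear iteration and divides one by the other~\cite{KDG}. It was used for optimization on time-varying directed graphs in~\cite{NO}. The surplus algorithm of~\cite{CI} also computes averages on such graphs, by a nonlinear rule. Dynamics of proportional-integral type for balanced graphs are studied in~\cite{GC,KCM}. These works establish convergence for particular designs.

\emph{Impossibility results:} The closest negative result that we know is that of Hendrickx and Tsitsiklis~\cite{HT15}, who show that deterministic anonymous agents cannot compute averages by broadcasting when they do not know their out-degrees. In the model of~\cite{TG} the out-degree enters through the Laplacian and averaging is possible, so that obstruction is absent. Complexity lower bounds for directed graphs appear in~\cite{LHXY}, and~\cite{WHAY} gives periodic graphs on which stochastic push-pull loses its linear speedup. These results concern rates. To our knowledge, the structure forced on a dynamics by exact averaging over time-varying unbalanced graphs has not been described before.

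Our proofs use several existing ideas. Indistinguishable executions, and the pasting together of executions, are standard in distributed computing~\cite{Angluin,FLM}. Changes of topology that leave a trajectory unchanged are studied under the name of indiscernibility, see~\cite{FV}. The maximal rank argument in Lemma~\ref{lem:span} is in the style of geometric control~\cite{SJ}. Our linear example resembles a ratchet that separates particles of different mobilities~\cite{Reimann}.

\subsection{Statement of contributions}
Our main result applies to time-invariant Laplacian-coupled dynamics of any finite dimension that start at rest and return to agreement on complete graphs (Assumption~\ref{as:return}). It states that if some local observer finds the average, then the cones of messages associated with different agreement values have disjoint relative interiors. In this sense, the value must be encoded in the \emph{direction} of the messages, as it is in push-sum. The proof constructs a uniformly connected network whose trajectory is exactly that of a disconnected one.

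We then consider stable linear dynamics, still with arbitrary observers. Without local drift, which is the case in all four examples of~\cite{TG}, an observer exists exactly when the dynamics contains push-sum. With drift, the dynamics must contain two copies of one subsystem. If it does not, we construct a nearly undirected network on which gradient feedback fails for every step-size.

Lastly, we treat the modified saddle-point dynamics with gain $a>0$ and zero initial integral state. It admits an observer only for $a=2$, whereas~\cite{TG} works with $a\geq5$. For $a>1$, with its usual observer and step-sizes, it fails on \emph{every} uniformly connected periodic process without a common stationary distribution, whenever $0$ is not a minimizer.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} defines the dynamics and the observers. The main result is in Section~\ref{sec:main}. Section~\ref{sec:impl} gives its consequences and sharper examples for linear dynamics. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

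\section{Mathematical Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, $\one$ for the all-one vector, and $\ri K$ for the relative interior of a convex set $K$. If finitely many vectors of a convex cone $K$ span the linear hull of $K$, then each combination of them with strictly positive coefficients lies in $\ri K$.

As in~\cite{TG}, a \emph{Laplacian} is a square matrix $L$ with non-positive off-diagonal entries and zero column sums. For $i\neq j$, the number $a_{ij}=-L_{ij}$ is the weight of the link that carries the message of $j$ to $i$. A \emph{process} is a bounded, piecewise continuous Laplacian-valued function $L(t)$, $t\geq 0$. It has a \emph{common stationary distribution} if $L(t)\pi=0$ for some $\pi>0$ and almost all $t$.

\begin{definition}\label{def:connected}
A process on $n\geq 2$ agents is \emph{uniformly connected} if there are $T,\beta>0$ such that
\[
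\int_t^{t+T}\min_{\emptyset\neq S\subsetneq[n]}\ \sum_{i\notin S,\,j\in S}a_{ij}(\tau)\,d\tau\geq\beta\qquad\text{for all }t\geq0.
\]
\end{definition}

This is the minimum-cut condition of~\cite[Theorem~5.3]{TG}, without weight-balance. It is preserved when $L$ is multiplied by a positive constant. By Lemma~\ref{lem:ergodic} in the Appendix, it implies the hypothesis under which push-sum is a flow tracker in~\cite[Theorem~5.2]{TG}.

We recall the notion of a flow tracker for a scalar decision variable, the only case needed here. Agent $i$ has a state with a distinguished coordinate $x_i$, an input $u_i$, and an output $y_i$ computed from its own variables. Write $\bar x=\frac1n\sum_ix_i$. A distributed dynamics is a \emph{flow tracker}, with respect to a set of initial conditions, if its solutions from that set satisfy
\begin{equation}\label{eq:tracker}
\dot{\bar x}=c_1\sum_{i=1}^nu_i,\qquad
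|y_i(t)-\bar x(t)|\leq c_2\Big(\varrho^t\|x(0)\|+\int_0^t\varrho^{t-\tau}\|u(\tau)\|\,d\tau\Big)
\end{equation}
with $c_1,c_2>0$ and $\varrho\in[0,1)$. Call $f_1,\ldots,f_n$ a \emph{standard problem} if these functions are convex and differentiable with bounded gradients and $\sum_if_i$ has a minimizer. Call $\alpha:[0,\infty)\to(0,1]$ a \emph{standard step-size} if it is non-increasing and square integrable, but not integrable. By~\cite[Theorem~4.1]{TG}, for such data the feedback
\begin{equation}\label{eq:feedback}
u_i(t)=-\alpha(t)\nabla f_i(y_i(t))
\end{equation}
makes all outputs of a flow tracker converge to one minimizer of $\sum_if_i$.

\section{Problem Formulation}\label{sec:problem}

Agent $i\in[n]$ has an initial value $c_i\in\R$ and a state $\xi_i\in\R^m$, and it broadcasts a \emph{message} $\varphi(\xi_i)\in\R^k$. A \emph{Laplacian-coupled dynamics} has the form
\begin{equation}\label{eq:dyn}
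\dot\xi_i=g\Big(\xi_i,\ \sum_{j=1}^nL_{ij}(t)\varphi(\xi_j),\ u_i\Big),\qquad \xi_i(0)=s(c_i).
\end{equation}
The maps $g$ and $\varphi$ are locally Lipschitz, $s$ is continuous, and none of them depends on $n$ or $L$. The first coordinate of $\xi_i$ is $x_i$, and the first coordinate of $s(c)$ is $c$. A solution with $u=0$ is called an \emph{execution}.

The configuration $(s(c),\ldots,s(c))$ is called \emph{agreement at $c$}. A configuration $\Xi=(\xi_1,\ldots,\xi_n)$ is \emph{$c$-reachable} if it is visited by an execution that starts from agreement at $c$, under some piecewise constant process. This process need not be connected.

\begin{assumption}[Rest and return to agreement]\label{as:return}
Executions exist for all $t\geq0$, and $g(s(c),0,0)=0$ for all $c$. For every $n$ and $c$ there is $\kappa>0$ such that, on the complete graph with all weights $\kappa$ and with $u=0$, the solutions starting from $c$-reachable configurations converge to agreement at $c$, uniformly on bounded sets of such configurations.
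\end{assumption}

Thus an isolated agent without input does not move, and a complete undirected graph undoes the effect of a temporary imbalance. We verify in Section~\ref{sec:linear} that all four dynamics of~\cite{TG} have this property.

We allow far more general observers than~\cite{TG}. The \emph{view} of agent $i$ at time $t$ consists of its state, the $i$th row and column of $L(t)$, and the states of all agents linked to it in either direction. An \emph{observer} is any rule that computes $y_i(t)$ from $i$, $n$, $t$ and the history of the view of $i$ on $[0,t]$. No continuity and no bound on memory are required.

\begin{definition}\label{def:observer}
An observer is \emph{averaging} if $y_i(t)\to\frac1n\sum_jc_j$ for every $i$, in every execution over every uniformly connected process on any number of agents.
\end{definition}

Suppose that \eqref{eq:dyn}, with output maps chosen independently of the graph, is a flow tracker on all uniformly connected processes. Setting $u=0$ in~\eqref{eq:tracker} shows that these maps form an averaging observer. Our problem is to find out which dynamics have one.

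\section{A Necessary Condition for Flow Tracking}\label{sec:main}

Even when all agents start in agreement, an unbalanced graph moves their states. The following object records which messages can arise in this way.

\begin{definition}\label{def:cone}
The \emph{message cone} $K(c)\subseteq\R^k$ is the set of finite non-negative combinations of messages occurring in $c$-reachable configurations, with any number of agents. Its linear hull is denoted by $W(c)$.
\end{definition}

For push-sum, the message is $(x_i,w_i)$, and a start from agreement at $c$ gives $x_i=cw_i$ at all times. Hence $K(c)$ is the ray through $(c,1)$. Different values give different rays, and the division $x_i/w_i$ identifies the ray. Our main result shows that a separation of this kind is necessary.

\begin{theorem}\label{thm:main}
Let \eqref{eq:dyn} satisfy Assumption~\ref{as:return}, and suppose that $\ri K(c)\cap\ri K(c')\neq\emptyset$ for some $c\neq c'$. Then there are two executions over uniformly connected processes, with the same number of agents and with initial averages $c$ and $(c+c')/2$, in which agent $1$ has the same view at all times. Consequently, if an averaging observer exists, then the sets $\ri K(c)$, $c\in\R$, are pairwise disjoint.
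\end{theorem}

Equivalently, an averaging observer can exist only if there is a function $H$ on $\bigcup_c\ri K(c)$ that equals $c$ on $\ri K(c)$. Such a function is invariant under positive scaling and has convex level sets, like the ratio in push-sum. The condition involves only executions that start from agreement, and it does not refer to the observer.

\section{Implications}\label{sec:impl}

We now apply the obstruction to several classes of dynamics. For linear dynamics we also construct examples on much more restricted graphs.

\subsection{Dynamics with Short Messages}

When a message consists of two numbers, the cones must be rays, whatever the dimension of the state.

\begin{corollary}\label{cor:short}
Let \eqref{eq:dyn} satisfy Assumption~\ref{as:return} and have an averaging observer. Then $W(c)\neq\R^k$ for every $c$, and $k\geq2$. If $k=2$, then, apart from at most one value of $c$, the cones $K(c)$ are pairwise distinct rays.
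\end{corollary}

\subsection{Linear Dynamics and Push-Sum}\label{sec:linear}

A \emph{stable linear dynamics} is a dynamics of the form
\begin{equation}\label{eq:linear}
\dot\xi_i=A\xi_i-\sum_{j=1}^nL_{ij}(t)B\xi_j+bu_i,\qquad s(c)=s_0+cs_1,
\end{equation}
where $As_0=As_1=0$ and $A-\lambda B$ is Hurwitz for some $\lambda>0$. The message is $B\xi_i$, and we call $A$ the \emph{local drift}. Assumption~\ref{as:return} holds. Indeed, $S=\sum_i\xi_i$ satisfies $\dot S=AS$ in every execution, so $S=ns(c)$ in every $c$-reachable configuration. On the complete graph with weights $\lambda/n$, each difference $\xi_i-s(c)$ then evolves with the matrix $A-\lambda B$.

The averaging, push-sum, saddle-point and modified saddle-point dynamics of~\cite{TG}, with gain $a>0$ and zero initial integral states, have $A=0$, $b=s_1$ and, respectively,
\[
B=1,\qquad B=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}a&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}a&1&0\\-1&0&0\\0&0&1\end{bmatrix}.
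\]
Their initial states are $c$, $(c,1)^T$, $(c,0)^T$ and $(c,0,1)^T$. In each case $-B$ is Hurwitz.

Let $\A$ be the real matrix algebra generated by $I$, $A$ and $B$, and let $U=\A s_0+\A s_1$. In every execution all states lie in $U$. The next result classifies the family to which the four examples belong.

\begin{theorem}\label{thm:push}
For a stable linear dynamics with $A=0$ and $b=s_1$, the following are equivalent.
\begin{enumerate}[(a)]
\item It has an averaging observer.
\item There are linear functionals $X,w$ on $U$ and a real number $\mu>0$ such that
\[
XB=\mu X,\quad wB=\mu w\quad\text{on }U,\qquad X(s(c))=c,\quad w(s(c))=1\quad\text{for all }c.
\]
\item There is an output map $y_i=h(\xi_i)$ with which it is a flow tracker, for the initial conditions $\xi_i(0)=s(c_i)$, on every uniformly connected process.
\end{enumerate}
\end{theorem}

Condition (b) says that the pairs $(X(\xi_i),w(\xi_i))$ run push-sum over $\mu L(t)$. Within this family, therefore, neither additional states nor an observer with memory can replace push-sum.

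\subsection{Linear Dynamics on Nearly Undirected Graphs}

We now allow local drift. We say that \eqref{eq:linear} \emph{contains two copies of a subsystem} if there are a vector space $V\neq\{0\}$, operators $\hat A,\hat B$ on $V$, and a surjective linear map $(T_1,T_2):U\to V\times V$ such that $T_lA=\hat AT_l$ and $T_lB=\hat BT_l$ for $l=1,2$. We call a value $c$ \emph{regular} if $\A s(c)=U$.

\begin{theorem}\label{thm:deadlock}
Consider a stable linear dynamics, and put $\kappa=\lambda/(m+3)$.
\begin{enumerate}[(a)]
\item If it does not contain two copies of a subsystem, then at most $m$ values are not regular, and there is no averaging observer.
\item Suppose that $p<q$, that all values in $[p,q]$ are regular, and that $\delta\in(0,1)$. Then there are a connected undirected graph $\mathcal G$ on some number $n$ of agents, a time $t_0$, and a process whose weights satisfy, for all $t\geq t_0$,
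\[
|a_{ij}(t)-\kappa|\leq\delta\kappa\ \text{ if $\{i,j\}$ is an edge of $\mathcal G$},\qquad a_{ij}(t)=0\ \text{ otherwise},
\]
over which some execution has $\xi_1(t)=s(p)$ and $\xi_n(t)=s(q)$ for all $t\geq0$.
\end{enumerate}
\end{theorem}

After $t_0$, the process in (b) has a fixed topology, a minimum cut of at least $(1-\delta)\kappa$, and weights satisfying $a_{ij}\leq\frac{1+\delta}{1-\delta}a_{ji}$. It is thus cut-balanced with a constant as close to $1$ as we wish.

The example also defeats gradient feedback. Let $y_i=h(\xi_i)$ be any output map with $h(s(c))=c$, and take
\begin{equation}\label{eq:objective}
f_1(y)=\sqrt{1+(y-p)^2},\qquad f_n(y)=\sqrt{1+(y-q)^2},\qquad f_i=0\quad(1<i<n).
\end{equation}
This is a standard problem with the unique minimizer $(p+q)/2$. All gradients vanish along the execution in (b). That execution therefore solves the closed loop \eqref{eq:feedback} for \emph{every} step-size, diminishing or not, and it has $y_1\equiv p$ and $y_n\equiv q$.

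\subsection{Modified Saddle-Point Dynamics}

With $x,z,v\in\R^n$, the dynamics of~\cite{TG2} and~\cite[Section~5.4]{TG} reads
\begin{equation}\label{eq:msp}
\dot x=-aL(t)x-L(t)z+u,\qquad \dot z=L(t)x,\qquad \dot v=-L(t)v,\qquad v(0)=\one,
\end{equation}
and its usual output is $y_i=x_i/v_i$. By~\cite[Theorem~5.4]{TG}, gradient feedback solves every standard problem if $a\geq5$ and the process has a common stationary distribution and a minimum cut bounded away from zero. The stationarity hypothesis cannot be dropped.

\begin{theorem}\label{thm:msp}
Consider \eqref{eq:msp} with $a>0$ and $z(0)=0$.
\begin{enumerate}[(a)]
\item An averaging observer exists if and only if $a=2$. For $a=2$, one such observer is $(x_i+z_i)/v_i$.
\item If $a\neq2$, the conclusion of Theorem~\ref{thm:deadlock}(b) holds for all $0<p<q$ and $\delta\in(0,1)$.
\item Let $a>1$, let $L$ be periodic and uniformly connected, and let $u(t)\to0$. If all ratios $x_i(t)/v_i(t)$ converge to a common nonzero limit, then $L$ has a common stationary distribution.
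\end{enumerate}
\end{theorem}

For a standard problem and a standard step-size, the input tends to zero. Hence, by (c), on a uniformly connected periodic process without a common stationary distribution, the dynamics with $a>1$ solves no standard problem whose solution set excludes $0$, for any $x(0)$. Two agents with $a_{12}=1$ and $a_{21}=1+\delta\sin(\Omega t)$ are an example, for every $\delta\in(0,1)$ and $\Omega>0$.

\section{Technical Details and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We build two separate networks, each of which can emit a common message at regular intervals. We then join them by links whose effects cancel exactly.

\begin{proof}
Fix $\omega\in\ri K(c)\cap\ri K(c')$.

\emph{Step 1: a configuration that represents $\omega$.} Choose a nonempty finite list of messages, occurring in $c$-reachable configurations, that spans $W(c)$. Since $\omega\in\ri K(c)$, subtracting a small positive multiple of their sum from $\omega$ leaves an element of $K(c)$. Thus $\omega$ is a strictly positive combination of finitely many such messages that together span $W(c)$.

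For each message in this combination, take a separate copy of an execution that produces it. Agreement is at rest under $L=0$, so we can delay these executions to make them end at a common time $\tau$. Run them side by side, and add isolated agents at $s(c)$, one of which is labelled $1$. We obtain a piecewise constant process on $[0,\tau]$, called the \emph{pulse}, that takes $N$ agents from agreement at $c$ to a configuration $\Xi^*$. There is a set $J$ of agents, called \emph{ports}, with $1\notin J$ and
\[
\operatorname{span}\{\varphi(\xi_j^*):j\in J\}=W(c),\qquad \omega=\sum_{j\in J}\gamma_j^*\varphi(\xi_j^*),\qquad\gamma_j^*>0.
\]
Do the same for $c'$ with a second block of agents, whose set of ports is $J'$. By further delays and further isolated agents, we may use the same $\tau$ and $N$ for both blocks.

\emph{Step 2: repetition.} For a $c$-reachable configuration $\Xi$ of the first block, define
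\[
M(\Xi):\R^J\to W(c),\qquad M(\Xi)\gamma=\sum_{j\in J}\gamma_j\varphi(\xi_j).
\]
This map is onto at $\Xi^*$. Hence there is a closed ball $\Nb$ around $\Xi^*$ such that, for $c$-reachable $\Xi\in\Nb$, the minimum-norm right inverse $R(\Xi)$ of $M(\Xi)$ exists, is continuous in $\Xi$, and is uniformly bounded. After shrinking $\Nb$, the vector
\[
\gamma(\Xi)=\gamma^*+R(\Xi)\big(\omega-M(\Xi)\gamma^*\big)
\]
satisfies $M(\Xi)\gamma(\Xi)=\omega$ and $\gamma_j^*/2\leq\gamma_j(\Xi)\leq2\gamma_j^*$.

Let the pulse be followed by the complete graph of Assumption~\ref{as:return}. By continuous dependence on initial conditions, there are $\eta,\tau'>0$ such that every unforced solution starting within $\eta$ of agreement at $c$ lies in $\Nb$ throughout $[\tau,\tau+\tau']$. Apply Assumption~\ref{as:return} to the $c$-reachable configurations in $\Nb$. For all sufficiently large $T>\tau+\tau'$, every such solution with a $c$-reachable initial configuration is again within $\eta$ of agreement at time $T$. Choose $\tau'$ and $T$ that work for both blocks, and repeat both processes with period $T$.

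Let $L^0(t)$ be the resulting block-diagonal process on $2N$ agents. Let $\xi(t)$ be its execution from agreement at $c$ in the first block and at $c'$ in the second. The blocks remain $c$-reachable and $c'$-reachable. By induction, each lies in its ball during all the \emph{windows} $[lT+\tau,\,lT+\tau+\tau']$, $l=0,1,\ldots$. Write $\varphi_j=\varphi(\xi_j(t))$. On the windows we have continuous coefficients $\gamma_j(t)$, bounded and bounded away from zero, with
\begin{equation}\label{eq:common}
\sum_{j\in J}\gamma_j\varphi_j=\omega=\sum_{j\in J'}\gamma_j\varphi_j.
\end{equation}

\emph{Step 3: joining the blocks.} For $t$ in a window, let $D(t)$ be the Laplacian whose only links have the weights
\[
a_{ij}=\frac{\gamma_j}{|J'|}\quad(i\in J',\ j\in J),\qquad a_{ij}=\frac{\gamma_j}{|J|}\quad(i\in J,\ j\in J').
\]
Then $D_{ii}=\gamma_i$ at every port. By \eqref{eq:common}, for $i\in J$,
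\[
d_i:=\sum_jD_{ij}\varphi_j=\gamma_i\varphi_i-\frac{\omega}{|J|}\in W(c),\qquad\text{and}\qquad\sum_{i\in J}d_i=0.
\]
For $i,j\in J$, put $E_{ij}=(Rd_i)_j$, where $R$ is the right inverse at the current configuration of the first block. Since $R$ is a linear right inverse,
\[
\sum_{j\in J}E_{ij}\varphi_j=d_i,\qquad\sum_{i\in J}E_{ij}=\Big(R\sum_{i\in J}d_i\Big)_j=0.
\]
Define $E$ on $J'\times J'$ in the same way, and set its remaining entries to zero. Now let
\[
L(t)=L^0(t)+\varepsilon\big(D(t)-E(t)\big)\ \text{ on the windows},\qquad L(t)=L^0(t)\ \text{ elsewhere}.
\]
The columns of $L$ sum to zero. On the windows both blocks of $L^0$ are complete graphs with constant weights, and $E$ is bounded. For small $\varepsilon>0$, all weights within a block therefore keep at least half of their value. So $L$ is a process. On the windows its graph is strongly connected, with all nonzero weights bounded away from zero. Hence $L$ is uniformly connected.

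By construction, $\sum_jL_{ij}\varphi_j=\sum_jL^0_{ij}\varphi_j$ for all $i$ and $t$. Thus $\xi(t)$ is also the execution over $L$. Agent $1$ is not a port, so its row and column are the same in $L$ and $L^0$. Its view is consequently the one it has when the first block runs alone.

\emph{Step 4: comparison.} The execution just constructed has initial average $(c+c')/2$. Repeat Step 3 with the second block replaced by a copy of the first. This gives a uniformly connected process on $2N$ agents and an execution with initial average $c$. The view of agent $1$ is again the one it has when the first block runs alone. Every observer therefore produces the same $y_1(t)$ in both executions, and it cannot be averaging.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:short}}

We first record a consequence of the main theorem that will be used twice.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:return} hold. If, for some $c$, we have $W(c')\subseteq W(c)$ for all $c'$ near $c$, then there is no averaging observer.
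\end{lemma}

\begin{proof}
Choose finitely many messages from $c$-reachable configurations that span $W(c)$. Their sum $\omega$ lies in $\ri K(c)$. Run the same processes from agreement at $c'$. For $c'$ near $c$, the resulting messages lie in $W(c')\subseteq W(c)$ and are close to the original ones. They therefore span $W(c)$, so that $W(c')=W(c)$, and they represent $\omega$ with coefficients close to $1$. Hence $\omega\in\ri K(c')$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
Lemma~\ref{lem:local} excludes $W(c)=\R^k$. If $K(c)$ is a linear subspace, then $0\in\ri K(c)$. By Theorem~\ref{thm:main}, this happens for at most one $c$. For $k=1$, all cones would be $\{0\}$, which is therefore impossible. For $k=2$, each cone is $\{0\}$, a line or a ray. All but at most one are rays, and these are distinct by Theorem~\ref{thm:main}.
\end{proof}

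\subsection{Proof of Theorem~\ref{thm:push}}

We use the one-variable case of P\'olya's theorem~\cite[Theorem~56]{HLP}: if a real polynomial $\chi$ is strictly positive on $[0,\infty)$, then, for all large integers $\nu$, every coefficient of $(1+\zeta)^\nu\chi(\zeta)$ up to its degree is strictly positive.

\begin{proof}
We have already seen that (c) implies (a).

Assume (b). Since $b=s_1$, forced solutions also stay in $U$. The variables $X_i=X(\xi_i)$ and $w_i=w(\xi_i)$ satisfy
\[
\dot X_i=-\mu\sum_jL_{ij}X_j+u_i,\qquad\dot w_i=-\mu\sum_jL_{ij}w_j,\qquad X_i(0)=c_i,\quad w_i(0)=1.
\]
The averages of the $X_i$ and of the $x_i$ coincide, because they have the same initial value and the same derivative $\frac1n\sum_iu_i$. By Lemma~\ref{lem:ergodic}, the flow of $\mu L$ is weakly exponentially ergodic and in class $P^*$. For such flows push-sum is a flow tracker~\cite[Theorem~5.2]{TG}. This gives (c), with $h=X/w$.

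It remains to show that (a) fails when (b) fails. We restrict all operators to $U$. Write $U=U_{\rm r}\oplus U_{\rm c}$, where the summands are the spectral subspaces of $B$ for its real and its non-real eigenvalues. Let $\Pi$ be the projection onto $U_{\rm r}$ along $U_{\rm c}$.

\emph{Step 1: the real eigenvalues.} We claim that there is $c$ with
\begin{equation}\label{eq:cyclic}
\A\,\Pi s(c)=U_{\rm r}.
\end{equation}
If \eqref{eq:cyclic} fails at $c$, then $B$ acts on the nonzero quotient $U_{\rm r}/\A\Pi s(c)$ with real spectrum. A left eigenvector on this quotient, composed with $\Pi$, is a nonzero functional $\ell_c$ on $U$ with $\ell_cB=\mu_c\ell_c$ and $\ell_c(s(c))=0$. Here $\mu_c>0$ by stability. If $\ell_c(s_1)$ were zero, $\ell_c$ would vanish on $s_0$ and $s_1$, and hence on $U$. We may thus normalize it so that $\ell_c(s(y))=y-c$ for all $y$. If $\mu_c=\mu_{c'}$ for two such values $c\neq c'$, then
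\[
w=\frac{\ell_c-\ell_{c'}}{c'-c},\qquad X=\ell_c+cw
\]
satisfy (b). So \eqref{eq:cyclic} fails for at most one $c$ per eigenvalue, which proves the claim. Fix a value $c$ satisfying \eqref{eq:cyclic}.

\emph{Step 2: messages of a draining agent.} Choose $\tau>0$ so small that $Z=e^{-\tau B}$ has no real eigenvalue on $U_{\rm c}$, and that the logarithm series recovers $-\tau B$ from $Z$. Then $B$ is a polynomial in $Z$, so $I,Z,\ldots,Z^{m-1}$ span $\A$.

Consider two agents in agreement at $y$, joined by a single link of weight $1$. The sender has the state $e^{-tB}s(y)$ at time $t$. Therefore $Z^lBs(y)\in K(y)$ for all $l\geq0$. On the other hand, all states in $y$-reachable configurations lie in $\A s(y)$, so these messages span $W(y)$. It follows that
\begin{equation}\label{eq:positive}
P(Z)Bs(y)\in\ri K(y)
\end{equation}
for every $y$ and every polynomial $P$ of degree at least $m$ whose coefficients, up to its degree, are all strictly positive.

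\emph{Step 3: removing the non-real eigenvalues.} Let $\chi$ be the monic characteristic polynomial of $Z$ on $U_{\rm c}$, with $\chi=1$ if $U_{\rm c}=\{0\}$. It has no real root, so it is positive on $\R$. Thus $\chi(Z)$ vanishes on $U_{\rm c}$ and is invertible on $U_{\rm r}$. By P\'olya's theorem, choose $\nu\geq m$ such that $Q_0\chi$ has strictly positive coefficients, where $Q_0(\zeta)=(1+\zeta)^\nu$.

On the space of polynomials of degree at most $\nu$, consider the linear maps
\[
\Gamma_y(Q)=Q(Z)\chi(Z)Bs(y)=\chi(Z)B\,Q(Z)\Pi s(y)\in U_{\rm r}.
\]
They depend continuously on $y$, and $\Gamma_c$ is onto $U_{\rm r}$ by \eqref{eq:cyclic}. Put $\omega=\Gamma_c(Q_0)$. For $c'\neq c$ close enough to $c$, the equation $\Gamma_{c'}(Q)=\omega$ has a solution so close to $Q_0$ that $Q\chi$ has the same degree as $Q_0\chi$ and strictly positive coefficients. By \eqref{eq:positive}, $\omega\in\ri K(c)\cap\ri K(c')$. Theorem~\ref{thm:main} now shows that (a) fails.
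\end{proof}

\subsection{Proof of Theorem~\ref{thm:deadlock}}

Put $r=m+1$. We study a \emph{group} of $r$ agents that obeys
\begin{equation}\label{eq:group}
\dot\xi_j=(A-\lambda B)\big(\xi_j-s(c)\big)-\sum_{l=1}^rE_{jl}(t)B\xi_l,\qquad\xi_j(0)=s(c),
\end{equation}
where $E(t)$ has zero column sums. Summing over $j$ gives $\sum_j\xi_j(t)=rs(c)$ for all $t$. Hence \eqref{eq:group} is the unforced solution of \eqref{eq:linear}, from agreement at $c$, for the matrix $\Lambda_0+E(t)$, where
\[
\Lambda_0=\lambda\big(I-\tfrac1r\one\one^T\big).
\]
This matrix is a Laplacian when $E$ is small.

\begin{lemma}\label{lem:span}
Let $c$ be regular and let $\varepsilon>0$. There is a piecewise constant $E$ on an interval $[0,\tau]$, with zero column sums and with $|E_{jl}(t)|\leq\varepsilon$, such that the states $\xi_1(\tau),\ldots,\xi_r(\tau)$ in \eqref{eq:group} span $U$.
\end{lemma}

\begin{proof}
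At first, allow $L$ in \eqref{eq:linear} to be any piecewise constant real matrix with zero column sums, without sign constraints. Let $\mathcal R\subseteq U^r$ be the closure of the set of configurations reached in this way from agreement at $c$, with $u=0$. The states of each configuration in $\mathcal R$ sum to $rs(c)$. The set $\mathcal R$ is invariant under two operations.
\begin{enumerate}[(i)]
\item Apply $e^{tA}$, $t\geq0$, to all states. This is obtained with $L=0$.
\item For distinct $i,j,l$, replace $\xi_i$ by $\xi_i-B\xi_j$ and $\xi_l$ by $\xi_l+B\xi_j$. This is the limit, as $t\downarrow0$, of using for a time $t$ the matrix whose only nonzero entries are $L_{ij}=1/t$ and $L_{lj}=-1/t$.
\end{enumerate}
Choose a configuration in $\mathcal R$ whose span $V$ has maximal dimension, and suppose that $V\neq U$. Select a basis of $V$ among its states. As $\dim V\leq m-1$, there are two indices $i,l$ outside this basis. For any basis index $j$, operation (ii) leaves the basis unchanged, so maximality forces $B\xi_j\in V$. Thus $BV\subseteq V$.

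By (i), the same argument applies to $e^{tA}V$ for every $t\geq0$. The subspace $V_0=\bigcap_{t\geq0}e^{tA}V$ is therefore $B$-invariant, and it contains $s(c)$. Also $e^{tA}V_0\supseteq V_0$ for $t\geq0$, with equality by dimension. So $V_0$ is $A$-invariant. This gives $V\supseteq V_0\supseteq\A s(c)=U$, a contradiction.

Spanning $U$ is an open condition in $U^r$. Hence some piecewise constant $\Lambda(t)$, $0\leq t\leq\tau$, actually produces a spanning configuration. Now use $E=\sigma(\Lambda-\Lambda_0)$. Express the final states in a basis of $U$, and take a maximal minor that is nonzero at $\sigma=1$. It is real analytic in $\sigma\in\R$, since the solution is given by a finite product of matrix exponentials. It is therefore nonzero for arbitrarily small $\sigma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadlock}]
(a) For each non-regular $c$, choose a maximal proper $\A$-invariant subspace $U_c$ of $U$ containing $s(c)$. If $c\neq c'$, then $U_c+U_{c'}$ contains $s_0$ and $s_1$, so it equals $U$. Consequently, the natural map
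\[
U\to U/U_c\times U/U_{c'}
\]
is onto. Each $U/U_c$ is a simple $\A$-module. By the Jordan--H\"older theorem, it is isomorphic to one of the at most $m$ composition factors of $U$. If there were more than $m$ non-regular values, two of these quotients would be isomorphic, and the dynamics would contain two copies of a subsystem.

Now take a regular $c$. Lemma~\ref{lem:span}, with $\varepsilon<\lambda/r$, gives $W(c)=BU$. Since $W(c')\subseteq BU$ for all $c'$, Lemma~\ref{lem:local} excludes an averaging observer.

(b) We arrange groups whose states span $U$ at all sufficiently late times, and use them to hold two agents at slightly different values. A chain of such stages then joins $p$ to $q$.

\emph{Step 1: spanning on periodic windows.} Fix $c_0\in[p,q]$. Take $E$ and $\tau$ from Lemma~\ref{lem:span} for $c_0$ and $\varepsilon=\delta\kappa$, and extend $E$ by zero after $\tau$. Let $\Nb\subset U^r$ be a compact neighborhood of the configuration reached at time $\tau$, consisting of spanning configurations. By continuity, there are $\eta,\tau'>0$ with the following property. If $|c-c_0|\leq\eta$, then every solution in $U^r$ of the differential equation in \eqref{eq:group} that starts within $\eta$ of agreement at $c$ lies in $\Nb$ on $[\tau,\tau+\tau']$.

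Since $A-\lambda B$ is Hurwitz, there is $T>\tau+\tau'$ such that all these solutions are again within $\eta$ of agreement at $c$ at time $T$. Repeat $E$ with period $T$. By induction, for $|c-c_0|\leq\eta$ the solution of \eqref{eq:group} lies in $\Nb$ on every interval $[lT+\tau,\,lT+\tau+\tau']$, $l\geq0$.

\emph{Step 2: spanning at all times.} Take $G=\lceil T/\tau'\rceil$ groups. Let them use $E$ with the delays $0,\tau',\ldots,(G-1)\tau'$, and $E=0$ before the delay has elapsed. At each $t\geq\tau$, at least one group lies in $\Nb$. Let $N=Gr$, and number all the states $\xi_1,\ldots,\xi_N$. Their sum is $Ns(c)$. For $t\geq\tau$, the map $\theta\mapsto\sum_j\theta_j\xi_j(t)$ from $\R^N$ onto $U$ has a right inverse bounded uniformly in $t$ and in $|c-c_0|\leq\eta$. Hence there is $\rho_0>0$ such that, for $0<\rho\leq\rho_0$, the minimum-norm solution of
\begin{equation}\label{eq:theta}
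\sum_{j=1}^N\theta_j(t)\xi_j(t)=N\rho s_1
\end{equation}
is continuous on $[\tau,\infty)$ and satisfies $|\theta_j(t)|\leq\delta$.

By compactness, finitely many choices of $c_0$ cover $[p,q]$. Let $t_0$ be the largest of their times $\tau$. Choose an integer $M$ so large that $\rho=(q-p)/(2M)$ is smaller than each of their numbers $\rho_0$.

\emph{Step 3: the graph.} Introduce $M+1$ \emph{relay} agents with initial values $p,p+2\rho,\ldots,q$. Between two consecutive relays, with values $c-\rho$ and $c+\rho$, place a \emph{stage} consisting of the groups of Step~2 for the value $c$. In $\mathcal G$, each group is a complete graph, and each of its agents is joined to both relays of its stage. This graph is connected.

For $t<t_0$, the relays are isolated, and each group uses $\Lambda_0+E(t)$ with its own delayed $E$. This is a Laplacian because $\delta\kappa<\lambda/r$. For $t\geq t_0$, use the following weights in each stage:
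\begin{itemize}
\item $\kappa-E_{jl}(t)$ from agent $l$ to another agent $j$ of the same group;
\item $\kappa$ from each of the two relays to each agent $j$ of the stage;
\item $\kappa(1\pm\theta_j(t))$ from agent $j$ to the relay with value $c\pm\rho$.
\end{itemize}
All these weights are within $\delta\kappa$ of $\kappa$.

\emph{Step 4: verification.} We claim that the relays stay at rest while the groups follow \eqref{eq:group}. This is clear before $t_0$. For $t\geq t_0$, the two weights from agent $j$ to the relays sum to $2\kappa$, so $L_{jj}=\kappa(r+1)+E_{jj}$. Along the proposed trajectory,
\begin{align*}
\sum_lL_{jl}\xi_l&=\kappa(r+1)\xi_j-\kappa\big(rs(c)-\xi_j\big)-\kappa\big(s(c-\rho)+s(c+\rho)\big)+\sum_lE_{jl}\xi_l\\
&=\lambda\big(\xi_j-s(c)\big)+\sum_lE_{jl}\xi_l,
\end{align*}
where the sums involving $E$ run over the group of $j$, and we used $\kappa(r+2)=\lambda$. This agrees with \eqref{eq:group}.

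If $i$ is the relay with value $c\pm\rho$, then by \eqref{eq:theta} the contribution of this stage to $\sum_lL_{il}\xi_l$ is
\[
\kappa Ns(c\pm\rho)-\kappa\sum_{j=1}^N(1\pm\theta_j)\xi_j=\kappa N\big(s(c\pm\rho)-s(c)\mp\rho s_1\big)=0.
\]
Every stage adjacent to a relay contributes zero, and $A$ annihilates the relay's state. So the relays stay at rest. Labelling the first and the last relay $1$ and $n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:msp}}

\begin{proof}
The eigenvalues of $B$ are $1$ and the roots of $\mu^2-a\mu+1$. For $a\neq2$, these three numbers are distinct. If also $c\neq0$, then $(c,0)^T$ is a cyclic vector for the upper block of $B$, and $1$ is a cyclic vector for the lower block. The two characteristic polynomials are coprime, so $\A s(c)=\R^3$. Thus every $c\neq0$ is regular, which proves (b).

For $a\neq2$, no eigenvalue has two independent left eigenvectors, so condition (b) of Theorem~\ref{thm:push} fails. For $a=2$, it holds with $X=x+z$, $w=v$ and $\mu=1$. This proves (a).

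For (c), let $x^*\neq0$ be the common limit, and put $e=x-x^*v$. Since $0<v_i\leq n$, we have $e(t)\to0$. From \eqref{eq:msp},
\[
\dot e=-(a-1)Lx-Lz-Le+u.
\]
Therefore $\psi=(a-1)z+e$ satisfies
\[
\dot\psi=-Lz-Le+u=-\frac{1}{a-1}L\psi+\frac{2-a}{a-1}Le+u.
\]
As $\one^Tz\equiv0$, the mean $\bar\psi$ equals the mean of $e$ and tends to zero. Its derivative is the mean $\bar u$ of $u$. The zero-sum vector $\tilde\psi=\psi-\bar\psi\one$ thus obeys
\[
\dot{\tilde\psi}=-\frac1{a-1}L\tilde\psi+\Big(\frac{2-a}{a-1}Le-\frac{\bar\psi}{a-1}L\one+u-\bar u\one\Big).
\]
The term in parentheses has zero sum and tends to zero. Since $a>1$, Lemma~\ref{lem:ergodic} applies to $L/(a-1)$, and variation of constants gives $\tilde\psi\to0$. Hence $\psi\to0$, and so $z\to0$.

Next, $\dot z=Lx=-x^*\dot v+Le$. For each fixed $\tau\geq0$, this gives
\[
x^*\big(v(t+\tau)-v(t)\big)=z(t)-z(t+\tau)+\int_t^{t+\tau}L(\sigma)e(\sigma)\,d\sigma\ \longrightarrow\ 0\qquad(t\to\infty).
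\]
Let $T$ be the period of $L$ and $\Phi$ the transition matrix of $\dot v=-Lv$. A subsequence of $v(lT)$ converges to a vector $\pi$, which is positive by Lemma~\ref{lem:ergodic}. Since $v(lT+\tau)=\Phi(\tau,0)v(lT)$ and $x^*\neq0$, we obtain $\Phi(\tau,0)\pi=\pi$ for every $\tau\geq0$. Differentiating gives $L(\tau)\pi=0$ for almost every $\tau$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Under Assumption~\ref{as:return}, a Laplacian-coupled dynamics can track the average on all uniformly connected processes only if its message cones have disjoint relative interiors. In the stable drift-free linear family that contains the examples of~\cite{TG}, the dynamics that succeed are exactly those that contain push-sum. In particular, for the gains used in~\cite{TG}, no observer extends the modified saddle-point dynamics to all the graphs covered by push-sum.

We have not shown that disjoint cones suffice for nonlinear dynamics, and for linear dynamics with drift our condition is only necessary. Our constructions give no explicit bound on the number of agents. It would be useful to know how small the networks in Theorem~\ref{thm:deadlock} can be, and what replaces Theorem~\ref{thm:main} when the dynamics depends explicitly on time.

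\appendix
\section*{Appendix}

The following fact is standard, and we include its proof for completeness.

\begin{lemma}\label{lem:ergodic}
Let $L$ be uniformly connected, and let $\Phi$ be the transition matrix of $\dot v=-L(t)v$. There are $C,p^*>0$ and $\varrho\in(0,1)$ such that, for all $t\geq\tau\geq0$,
\[
\Phi(t,\tau)\one\geq p^*\one,\qquad\|\Phi(t,\tau)v\|\leq C\varrho^{t-\tau}\|v\|\quad\text{whenever }\one^Tv=0.
\]
In the terminology of~\cite{TG}, the flow is in class $P^*$ and weakly exponentially ergodic.
\end{lemma}

\begin{proof}
The matrices $\Phi(t,\tau)$ are column-stochastic. Let $\Delta$ bound the diagonal entries of $L$, and let $T,\beta$ be as in Definition~\ref{def:connected}. A non-negative solution satisfies $\dot v_i\geq-\Delta v_i+\sum_{j\neq i}a_{ij}v_j$.

Suppose that $v_j(\tau)\geq\epsilon$ for all $j$ in a nonempty proper subset $S$. Then $v_j(t)\geq\epsilon e^{-\Delta(t-\tau)}$ for these $j$ and all $t\geq\tau$. Some pair $i\notin S$, $j\in S$ has $\int_\tau^{\tau+T}a_{ij}\geq\beta/n^2$, and hence $v_i(\tau+T)\geq\epsilon e^{-\Delta T}\beta/n^2$. Starting from a coordinate vector and iterating, we find $\epsilon_0\in(0,1/n)$, independent of $\tau$, such that all entries of $\Phi(\tau+nT,\tau)$ are at least $\epsilon_0$.

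Such a matrix contracts the $\ell_1$-norm of zero-sum vectors by the factor $1-n\epsilon_0$, which proves the second estimate. Applied to differences of coordinate vectors, that estimate shows that $\Phi(t,\tau)$ is exponentially close to a stochastic matrix with identical columns. Finally, $\Phi(t,\tau)\one\geq n\epsilon_0\one$ if $t-\tau\geq nT$, and $\Phi(t,\tau)\one\geq e^{-\Delta nT}\one$ otherwise.
\end{proof}

\end{document}
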